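# How Many Input Features Does a Kernel SVM Need? Sharp Dimension-Free Bounds for Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to absolute constants, the worst-case error of approximating a kernel machine from $m$ of its input features. Let $X$ have any distribution with $E\|X\|^2\le1$, and let the kernel be continuous, radial and positive definite in every dimension. We find at most $m$ coordinates, chosen without the labels or the kernel, that together with the length $\|X\|$ predict every unit-norm function of the kernel's Hilbert space with mean squared error $O(\omega(m))$. Here $\omega$ is an explicit modulus of the kernel. A matching lower bound holds for every such kernel, even if the coordinates may depend on the function. For the Gaussian kernel of width $\sigma$, the rate is $\min\{1,1/(\sigma^2m)\}$. On unit-length data that this kernel separates with small margin $\gamma$, a classifier of unrestricted form needs $\Theta(\log(1/\varepsilon)/(\sigma^2\gamma^2))$ features in the worst case to reach a small error $\varepsilon$. A sampling algorithm attains the rate $\omega$ up to logarithmic factors with an explicit reduced kernel.

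**Keywords:** support vector machines; feature selection; column sampling; radial kernels

**MSC:** 68Q32; 46E22; 68W20

## 1. Introduction

A data table can be too large for a support vector machine (SVM) because of its rows or because of its columns. Gonzalez-Lima and Ludeña [1] reduce the number of rows by hashing projections in the feature space, and test their method with the Gaussian kernel. They close by asking how columns can be sampled as well, and suggest that support vectors could guide the choice. This raises a basic question: how many of the original columns does a nonlinear kernel machine need, when nothing is assumed about sparsity, rank or independence?

Many procedures select features for kernel methods, including radius-margin minimization [2], recursive elimination [3] and conditional covariance minimization [4]. Guarantees such as those in [4,5] concern consistency. They do not show that a small adequate set of features exists.

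More is known for the linear kernel. Paul, Magdon-Ismail and Drineas [6] preserve the margin with a number of features proportional to the rank or to the number of support vectors. Sparsification in terms of stable rank [7], which builds on [8], and ridge leverage sampling [9] remove the dependence on the rank. With $m$ columns, the former yields a reconstruction whose error has variance $O(1/m)$ in each fixed direction. However, the error vector can be almost as long as the data vector, so the Lipschitz continuity of a nonlinear kernel gives no useful bound.

Other reductions are of a different kind. Random projections [10] and random Fourier features [11] use all the coordinates. Friedgut's junta theorem [12] selects coordinates, but it concerns product measures and needs exponentially many in the total influence. We know of no earlier bound for selecting features of a Gaussian kernel machine that is free of both the distribution and the dimension.

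Our objective is to find the exact order for all continuous radial kernels $K(x,y)=k(\|x-y\|^2/2)$, $k(0)=1$, that are positive definite in every dimension. Choose units so that $E\|X\|^2\le1$, and for $m\ge2$ put

$$\omega(m)=\frac1m\left(1-k(1)+\max_{1/m\le\delta\le1/2}\frac{1-2k(\delta)+k(2\delta)}{\delta}\right).\tag{1}$$

Theorems 3 and 4 show that, with absolute constants,

$$\sup_{d,\ \text{law of }X}\ \ \min_{|S|\le m}\ \ \sup_{\|f\|_K\le1}\ E\big(f(X)-E[f(X)\mid X_S,\|X\|]\big)^2\ \asymp\ \omega(m),$$

where $X_S$ denotes the coordinates in $S$. One set $S$ serves all functions and all these kernels at once. Choosing $S$ after seeing $f$ does not improve the worst-case order. The length $\|X\|$ is constant for normalized rows, and it cannot be omitted in general. We deduce the number of features needed for classification with a margin (Corollary 1). At the price of logarithmic factors, we also replace the conditional expectation by an explicit kernel on the selected columns and the length (Theorem 5).

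The main idea is to split each point into a part of low effective dimension and a residual. A long residual damps the higher-order terms of the kernel, so the points that must be reconstructed most accurately are those with short residuals. We therefore weight each point inversely to its squared residual before selecting columns. The weights solve a variant of the regularized Tyler equation [13], which is related to Forster's transform [14]. Conditioning on a few coordinates to reduce covariance also appears in correlation rounding [15], and our explicit reconstruction follows Gross's golfing scheme [16].

Section 2 states the problem, Section 3 gives the two algorithms, and Section 4 contains examples. The theorems are proved in Section 5, and Section 6 has concluding remarks.

## 2. Preliminaries: The SVM Problem with Radial Kernels

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,1\}$. Its law may be a population or the uniform distribution on a data set. Given a feature map $\phi$ and $\lambda>0$, the SVM minimizes

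$$J(w,b)=\frac\lambda2\|w\|^2+E\big(1-Y(\langle w,\phi(X)\rangle+b)\big)_+ .\tag{2}$$

For $n$ points, the usual penalty $C$ corresponds to $\lambda=1/(nC)$. We make two assumptions throughout.

**S1** $E\|X\|^2\le1$. Coordinates that vanish almost surely are discarded.

**K1** $K(x,y)=k(\|x-y\|^2/2)$, where $k(u)=\int e^{-tu}\,d\nu(t)$ is nonconstant and $\nu$ is a probability measure on $[0,\infty)$.

By Schoenberg's theorem [17], [K1] covers all the nonconstant kernels described in the Introduction. The Gaussian kernel of width $\sigma$ has $\nu$ concentrated at $t=1/\sigma^2$. The function $k$ is convex and decreasing, so

$$1-k(u)\le\max(1,u)\,(1-k(1)).\tag{3}$$

We write

$$D(\delta)=1-2k(\delta)+k(2\delta)=\int(1-e^{-t\delta})^2d\nu(t).$$

Note that $m\,\omega(m)$ is nondecreasing in $m$.

For $z\in\mathbb R^d$ and $\rho\ge\|z\|$, define

$$\Phi_t(z,\rho)=e^{-t\rho^2/2}\bigoplus_{p\ge0}\frac{t^{p/2}}{\sqrt{p!}}\,z^{\otimes p}.$$

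Let $\Phi(z,\rho)=(\Phi_t(z,\rho))_t$, an element of $\mathcal H=L^2\big(\nu;\bigoplus_p(\mathbb R^d)^{\otimes p}\big)$. Then

$$\langle\Phi(z,\rho),\Phi(z',\rho')\rangle=k\Big(\frac{\rho^2+\rho'^2}{2}-z^Tz'\Big),\tag{4}$$

and in particular $\|\Phi\|\le1$. The map $\phi(x)=\Phi(x,\|x\|)$ is a feature map for $K$. Every $f$ in the reproducing kernel Hilbert space of $K$ equals $\langle w,\phi(\cdot)\rangle$ for some $w\in\mathcal H$ with $\|w\|=\|f\|_K$.

The letters $c,c_0,c_1,\dots$ denote positive absolute constants, and $e_j$ is the $j$th coordinate vector.

## 3. Selecting Features for SVM

For a symmetric matrix $0\preceq B\preceq I$ and $\eta\in(0,1]$, set

$$r_B(x)=x^TBx,\qquad h_B(x)^2=\frac{1+\|x\|^2}{r_B(x)+\eta},\qquad \Sigma_B=E\big[h_B(X)^2XX^T\big].\tag{5}$$

We regard $r_B(x)$ as the squared residual of $x$ and $h_B(x)^2$ as its weight. If $B\succ0$, then $h_B$ is bounded and $\Sigma_B$ is finite.

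### 3.1. Balanced Selection

The first procedure makes the weights and the residuals consistent with each other. It gives the sharp bound. We make no claim about the cost of its last step.

**Algorithm 1** (balanced selection)

Given the law of $X$, an integer $m\ge2$, and $\eta$ (equal to $1/m$ unless stated otherwise):

1. Find $0\prec B\preceq I$ with $B^{-1}=I+m\Sigma_B$. Put $A=I-B$.
2. Find a diagonal $W\succeq0$ with at most $c_1(1+\operatorname{tr}A)$ nonzero entries and $\|A^{1/2}(W-I)A^{1/2}\|\le1/2$.
3. Let $S$ index the nonzero entries of $W$.
4. Replace any function $f$ by $E[f(X)\mid X_S,\|X\|]$.

### 3.2. Sampled Selection

The second procedure reweights only once and returns an explicit kernel.

**Algorithm 2** (sampled selection)

Given the law of $X$ and an integer $m\ge2$, let $\eta=1/m$, $L=\lceil\log_2(m+1)\rceil+1$ and $M=\lceil c_0m\log m\rceil$.

1. Put $\Sigma_0=E[XX^T]$, $B_0=(I+m\Sigma_0)^{-1}$ and $A_0=I-B_0$.
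2. Put $B=(I+m\Sigma_{B_0})^{-1}$ and $A=I-B$.
3. Put $\pi_j=A_{jj}+m(\Sigma_0)_{jj}$ and $\Pi=\sum_j\pi_j$.
4. Independently for each $1\le i,l\le L$, draw $M$ independent indices with probabilities $\pi_j/\Pi$. Let $W_{i,l}$ be the average of $(\Pi/\pi_j)e_je_j^T$ over these draws. Let $S$ be the set of all indices drawn.
5. For a point $x$ and each $i\le L$, start from $z_0=0$, compute
$$z_l=A\big(z_{l-1}+W_{i,l}(x-z_{l-1})\big),\qquad l=1,\dots,L,$$
and put $x^{(i)}=A_0z_L$.
6. Let $\hat x$ be the first $x^{(i)}$ with $\|x^{(i)}\|\le\|x\|$. If there is none, say that $x$ *fails* and put $\hat x=0$.
7. Solve (2) with the feature map $\hat\phi(x)=\Phi(\hat x,\|x\|)$, whose kernel is
$$\hat K(x,y)=k\Big(\frac{\|x\|^2+\|y\|^2}{2}-\hat x^T\hat y\Big).$$

Each $x^{(i)}$ equals $G_ix_S$ for a fixed matrix $G_i$. Once the matrices $G_i^TG_{i'}$ are stored, $\hat K$ is evaluated from the selected columns and the lengths, at a cost independent of $d$. For a finite data set, steps 1–6 take polynomially many arithmetic operations.

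## 4. Examples

Table 1 evaluates (1). Its last column follows from Theorem 4 and Corollary 1.

**Table 1.** Worst-case orders. The last column concerns unit-length data, with small margin $\gamma$ and small error $\varepsilon$. Outside the first row, constants depend on the kernel.

| Kernel | $\omega(m)$ | Features for classification |
|---|---|---|
| Gaussian of width $\sigma$ | $\min\{1,1/(\sigma^2m)\}$ | $\sigma^{-2}\gamma^{-2}\log(1/\varepsilon)$ |
| $k'(0)$ finite, e.g., Cauchy | $m^{-1}$ | $\gamma^{-2}\log(1/\varepsilon)$ |
| $1-k(u)\sim au^\alpha$, $0<\alpha<1$ | $m^{-\alpha}$ | $\gamma^{-2/\alpha}\log(1/\varepsilon)$ |
| Laplace ($\alpha=1/2$) | $m^{-1/2}$ | $\gamma^{-4}\log(1/\varepsilon)$ |

For the Gaussian kernel, with $t=1/\sigma^2$, both $1-k(1)$ and $D(\delta)/\delta$ are at most $t$. Hence $\omega(m)\le2\min(1,t/m)$. For the reverse inequality up to a constant, use the term $1-k(1)$ when $t\le2$, and take $\delta=\max(1/t,1/m)$ otherwise. The other rows follow from $D(\delta)=2(1-k(\delta))-(1-k(2\delta))$.

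To see why the length is needed, let $X=0$ with probability $1/2$, and let $X$ be uniform on $e_1,\dots,e_d$ otherwise. The function $f=K(0,\cdot)$ has norm one. If $|S|\le d/2$, the event $X_S=0$ contains mass $1/2$ on which $f=1$ and mass at least $1/4$ on which $f=k(1/2)$. Every predictor based on $X_S$ alone therefore has squared error at least $(1-k(1/2))^2/6$, however large $d$ is.

## 5. Theoretical Results

We first bound the effect on the feature map of a perturbation that is small in every fixed direction. We then analyze Algorithm 1, prove the lower bound, and analyze Algorithm 2.

### 5.1. Preliminaries

We use two published results.

**Theorem 1** (Cohen, Nelson and Woodruff [7]). *There is $c_1\ge1$ such that, for every $0\preceq A\preceq I$, some diagonal $W\succeq0$ with at most $c_1(1+\operatorname{tr}A)$ nonzero entries satisfies $\|A^{1/2}(W-I)A^{1/2}\|\le1/2$.*

**Theorem 2** (Oliveira [18]). *Let $u_1,\dots,u_M$ be independent copies of a random vector $u$ with $\|u\|\le R$ and $\|E\,uu^T\|\le1$. Then $\|M^{-1}\sum_iu_iu_i^T-E\,uu^T\|>1/2$ with probability at most $(2M)^2\exp(-cM/R^2)$.*

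For a random element $U$ of a Hilbert space, put

$$\|U\|_*=\sup_{\|w\|\le1}\big(E\langle w,U\rangle^2\big)^{1/2}.$$

This norm satisfies Minkowski's integral inequality. It does not increase when $U$ is multiplied by an indicator or by a fixed contraction. If $U=U(X)$, then $\|U\|_*^2$ is the norm of the integral operator with kernel $\langle U(x),U(y)\rangle$, so it depends only on that kernel.

The next lemma is a form of Schur's inequality for entrywise products.

**Lemma 1.** *If $\|V\|\le\beta$ almost surely, then $\|U\otimes V\|_*\le\beta\|U\|_*$, whatever the dependence between $U$ and $V$.*

**Proof.** Write $w=\sum_iw_i\otimes v_i$ with $(v_i)$ orthonormal. By Cauchy–Schwarz, $\langle w,U\otimes V\rangle^2\le\beta^2\sum_i\langle w_i,U\rangle^2$. Take expectations and use $\sum_i\|w_i\|^2=\|w\|^2$. □

Let $\Phi^\circ$ and $\phi^\circ$ be obtained from $\Phi$ and $\phi$ by setting the components with $t>m$ to zero. Since $(1-e^{-1})^2\ge1/3$,

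$$\|\Phi-\Phi^\circ\|^2\le\nu((m,\infty))\le3D(1/m)\le3\omega(m).\tag{6}$$

Write $\partial_\xi\Phi^\circ$ for the derivative in the first argument along $\xi$.

**Lemma 2.** *Assume $t\eta\le1$ for $\nu$-almost every $t\le m$, as holds for $\eta=1/m$. Let $0\preceq B\preceq I$ and $s\in(0,1]$. Let $\xi,z$ be random vectors, defined jointly with $X$, such that*

$$\|h_B(X)\xi\|_*\le\frac{\beta}{\sqrt m},\qquad\|z\|^2\le\|X\|^2-s\,r_B(X).$$

*Then $\|\partial_\xi\Phi^\circ(z,\|X\|)\|_*\le\beta\sqrt{11\,\omega(m)/s}$. The integral of this bound over $s\in(0,1]$ is at most $7\beta\sqrt{\omega(m)}$.*

**Proof.** Put $\rho=\|X\|$, $r=r_B(X)$ and $h=h_B(X)$. The derivative $\partial_\xi\Phi_t(z,\rho)$ is the symmetrization of $\xi\otimes\Psi_t$, where

$$\Psi_t=e^{-t\rho^2/2}\bigoplus_{p\ge1}\frac{p\,t^{p/2}}{\sqrt{p!}}z^{\otimes(p-1)},\qquad\|\Psi_t\|^2=t(1+t\|z\|^2)\,e^{-t(\rho^2-\|z\|^2)}.$$

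Let $\delta=s(r+\eta)$, so that $0<\delta\le1+\rho^2$. Since $e^{-tsr}\le e\cdot e^{-t\delta}$ when $t\eta\le1$,

$$h^{-2}\int_{t\le m}\|\Psi_t\|^2d\nu\le\frac es(I_1+I_2),$$

where

$$I_1=\int\frac{t\delta e^{-t\delta}}{1+\rho^2}\,d\nu,\qquad I_2=\int_{t\le m}t^2\delta e^{-t\delta}d\nu .$$

We use the inequality $ue^{-u/2}\le1-e^{-u}$ for $u\ge0$. Together with (3), it gives

$$I_1\le\frac{1-k(\delta)}{1+\rho^2}\le1-k(1)\le m\omega(m).$$

It also gives $I_2\le D(\delta)/\delta$. There are three cases.

- If $1/m\le\delta\le1/2$, then $I_2\le m\omega(m)$ by (1).
- If $\delta>1/2$, then $I_2\le(1-k(\delta))/\delta\le2(1-k(1))\le2m\omega(m)$.
- If $\delta<1/m$, the integrand of $I_2$ is at most $e$ times its value at $\delta=1/m$. Hence $I_2\le e\,m\omega(m)$.

Thus $h^{-2}\int_{t\le m}\|\Psi_t\|^2d\nu\le11\,m\omega(m)/s$. Symmetrization is a contraction, so the claim follows from Lemma 1 with $U=h\xi$ and $V=(\Psi_t/h)_{t\le m}$. □

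**Lemma 3.** *Let $0\preceq B\preceq I$, and let $\Gamma$ act on $\mathcal H$ as $(I-B)^{\otimes p}$ in degree $p$. The kernel $F(x,y)=\langle\phi^\circ(x),(I-\Gamma)\phi^\circ(y)\rangle$ has a feature map $B^{1/2}x\otimes V(x)$, with*

$$\|V(x)\|^2=\int_{t\le m}\int_0^1te^{-st\,r_B(x)}\,ds\,d\nu(t).$$

*Moreover, $\|\phi^\circ(X)-\Phi^\circ((I-B)X,\|X\|)\|_*\le\|B^{1/2}X\otimes V(X)\|_*$.*

**Proof.** We have

$$e^{tx^Ty}-e^{tx^T(I-B)y}=x^TBy\int_0^1te^{tx^T(I-sB)y}ds.$$

So we may take $V(x)=\big(\sqrt t\,\Phi_t((I-sB)^{1/2}x,\|x\|)\big)_{t\le m,\ 0\le s\le1}$. The difference in the last claim is $(I-\Gamma)\phi^\circ(X)$. Since $0\preceq\Gamma\preceq I$, its norm $\|\cdot\|_*$ is at most that of $(I-\Gamma)^{1/2}\phi^\circ(X)$, which is another feature map for $F$. □

### 5.2. Balanced Selection

**Lemma 4.** *Step 1 of Algorithm 1 has a solution. Every solution satisfies*

$$\operatorname{tr}A=mE\big[h_B(X)^2r_B(X)\big]\le2m,\qquad B^{1/2}\Sigma_BB^{1/2}=A/m.$$

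**Proof.** The map $T(B)=(I+m\Sigma_B)^{-1}$ is continuous and order preserving on positive definite matrices. By dominated convergence,

$$\beta\,\|I+m\Sigma_{\beta I}\|\le\beta+mE\Big[(1+\|X\|^2)\frac{\beta\|X\|^2}{\beta\|X\|^2+\eta}\Big]\longrightarrow0\qquad(\beta\to0).$$

For small $\beta$ we therefore have $T(\beta I)\succeq\beta I$, and $T$ maps $\{\beta I\preceq B\preceq I\}$ into itself. Brouwer's theorem gives a fixed point. At a fixed point, $B$ commutes with $\Sigma_B$ and $A=m\Sigma_BB$. This proves both identities. The trace bound follows from $h_B(x)^2r_B(x)\le1+\|x\|^2$. □

**Theorem 3.** *Assume [S1] and let $m\ge2$. There is a set $S$ of at most $m$ coordinates such that, for every kernel satisfying [K1] and every $f$ in its Hilbert space,*

$$E\big(f(X)-E[f(X)\mid X_S,\|X\|]\big)^2\le c_2\,\omega(m)\,\|f\|_K^2 .$$

**Proof.** Run Algorithm 1, which is possible by Lemma 4 and Theorem 1. It does not involve the kernel, and it returns at most $3c_1m$ coordinates. We adjust this count at the end. Write $r=r_B$, $h=h_B$ and $\Delta=A^{1/2}(W-I)A^{1/2}$.

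*Linear reconstruction.* Using $x=Ax+Bx$, we obtain

$$A^{1/2}Wx=(I+\Delta)A^{1/2}x+A^{1/2}(W-I)Bx.$$

The left side depends only on $x_S$. Multiplying by $A^{1/2}(I+\Delta)^{-1}$ shows that $Ax+\zeta(x)$ depends only on $x_S$, where

$$\zeta(x)=A^{1/2}(I+\Delta)^{-1}A^{1/2}(W-I)Bx.$$

By Lemma 4, $B\Sigma_BB=A^{1/2}BA^{1/2}/m$. Consequently,

$$E[h^2\zeta\zeta^T]=\tfrac1mA^{1/2}(I+\Delta)^{-1}\Delta B\Delta(I+\Delta)^{-1}A^{1/2}.$$

Since $\|(I+\Delta)^{-1}\Delta\|\le1$, we conclude that

$$\|h(X)BX\|_*\le m^{-1/2},\qquad\|h(X)\zeta(X)\|_*\le m^{-1/2}.\tag{7}$$

*A path between indistinguishable points.* Let $X'$ be a conditionally independent copy of $X$ given $(X_S,\|X\|)$. It has the same law as $X$ and the same length $\rho$. Also, $AX-AX'=\zeta(X')-\zeta(X)$. We join $X$ to $X'$ by the three segments

$$X\to AX\to AX'\to X'.$$

On the first segment, $z_s=X-sBX$ satisfies

$$\|z_s\|^2\le X^T(I-sB)X=\rho^2-s\,r(X).$$

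By (7) and Lemma 2, the change in $\Phi^\circ(\cdot,\rho)$ along this segment is at most $7\sqrt{\omega(m)}$ in the norm $\|\cdot\|_*$. The third segment is treated in the same way.

On the middle segment, $z_s=sAX+(1-s)AX'$ satisfies, by convexity,

$$\|z_s\|^2\le\rho^2-s\,r(X)-(1-s)\,r(X').$$

Its direction is $\zeta(X')-\zeta(X)$. Apply Lemma 2 to $\zeta(X)$ with the pair $(X,s)$, and to $\zeta(X')$ with the pair $(X',1-s)$. The change along this segment is at most $14\sqrt{\omega(m)}$.

Adding (6) at both ends gives $\|\phi(X)-\phi(X')\|_*\le32\sqrt{\omega(m)}$. Hence

$$E\big(f(X)-E[f(X)\mid X_S,\|X\|]\big)^2=\tfrac12E(f(X)-f(X'))^2\le512\,\omega(m)\|f\|_K^2.\tag{8}$$

*The number of coordinates.* If $m\ge6c_1$, run the algorithm with $m'=\lfloor m/(3c_1)\rfloor$ and use $\omega(m')\le(m/m')\,\omega(m)$. Otherwise take $S=\emptyset$. For an independent copy $X'$ and $\|f\|_K\le1$, Jensen's inequality gives

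$$\operatorname{Var}f(X)\le1-Ek(\|X-X'\|^2/2)\le1-k(1)\le6c_1\omega(m).\qquad\square$$

The same procedure adapts to easier distributions. Let $\mathcal N(u)=\operatorname{tr}\big(T_K(T_K+u)^{-1}\big)$ be the effective dimension, where $T_K$ is the integral operator of $K$ under the law of $X$.

**Proposition 1.** *Let $K$ be Gaussian with $\sigma\le1$, let $\|X\|\le1$, and let $\theta\in(0,1]$. Some set of at most $c_1(1+12\,\mathcal N(\sigma^2\theta))$ coordinates makes the left side of (8) at most $512\,\theta\|f\|_K^2$ for every $f$.*

**Proof.** Put $t=1/\sigma^2$, and run Algorithm 1 with $m=\lceil2t/\theta\rceil$ and $\eta=1/t$. Lemma 2 applies, so (8) holds, and $\omega(m)\le\theta$. It remains to bound $\operatorname{tr}A$.

Write $r=r_B(X)$. In Lemma 3 we have

$$\|V\|^2/h_B^2\le(r+1/t)\int_0^1te^{-str}ds\le2.$$

Lemmas 1 and 4 then give $\|T_F\|\le2/m\le\sigma^2\theta$. Moreover, $0\preceq T_F\preceq T_K$ and $\operatorname{tr}T_F=E(1-e^{-tr})$. Thus $\mathcal N(\sigma^2\theta)\ge\operatorname{tr}T_F/(2\sigma^2\theta)$. Finally,

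$$\operatorname{tr}A\le2mE\frac{tr}{1+tr}\le2m\operatorname{tr}T_F\le12\,\mathcal N(\sigma^2\theta).\qquad\square$$

### 5.3. Lower Bound and Classification with a Margin

**Theorem 4.** *Assume [K1], and let $m\ge2$ and $q\ge1$ be integers. There are a dimension $d$, a law of $(X,Y)$ with $\|X\|=1$, a function $f$ with $\|f\|_K=1$, and numbers $b$ and $\gamma>0$ such that*

$$f(X)+b=\gamma Y,\qquad\gamma^2\ge\omega(m)/20,$$

*and every classifier depending on at most $q$ coordinates has error at least $\frac14\,4^{-q/m}$. In particular, for $q=m$, every function $g$ of at most $m$ coordinates has $E(f-g)^2\ge\omega(m)/320$.*

**Proof.** Take a rational $\delta\in[1/m,1/2]$ and put $N=\lceil\delta m\rceil\le2\delta m$. Let $\ell$ be a large integer such that $\delta\ell$ is an integer. Use $N$ blocks of $\ell$ coordinates each, and $\ell$ spare coordinates. Choose uniformly a block $Q$, a subset $T\subset Q$ of size $\delta\ell$, and a spare coordinate $j$. Consider two constructions:

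$$\text{(A)}\qquad X_+=\ell^{-1/2}\mathbf 1_Q,\qquad X_-=\ell^{-1/2}\mathbf 1_{Q\setminus T}+\sqrt\delta\,e_j;$$

$$\text{(B)}\qquad\delta=\tfrac12,\qquad X_\pm=\pm\sqrt{2/\ell}\;\mathbf 1_T.$$

In both, let $Y$ be an independent uniform sign and let $X=X_Y$. All points have length one, so $K(x,y)=k(1-x^Ty)$.

*Error.* Suppose that $|S|\le q$ and that $S$ contains $q_i$ coordinates of block $i$. Given that $Q$ is this block, the probability that $T\cup\{j\}$ misses $S$ tends to $(1-\delta)^{q_i}\ge4^{-\delta q_i}$ as $\ell\to\infty$, uniformly in $S$. For large $\ell$, convexity shows that the unconditional probability is at least

$$\tfrac12\,4^{-\delta q/N}\ge\tfrac12\,4^{-q/m}.$$

On this event $X_+$ and $X_-$ agree on $S$, so any classifier based on $S$ errs on one of them. This proves the error bound.

*Margin.* Put $\mu=E\phi(X_+)-E\phi(X_-)$. Consider the permutations of the blocks, of the coordinates within blocks, and of the spare coordinates. They preserve each class distribution and act transitively on its support. Hence $\langle\mu,\phi(x)\rangle$ is constant on each class, and the two constants differ by $\|\mu\|^2$. If $\mu\ne0$, then $f=\langle\mu,\phi\rangle/\|\mu\|$ and a suitable $b$ give $\gamma=\|\mu\|/2$.

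Expand $\|\mu\|^2$ using two independent draws, which share their block with probability $1/N$.

In (A), suppose first that the block is shared. The inner product is $1$ for two positive points and $1-\delta$ for a mixed pair. For two negative points its mean is at least $1-2\delta$. By Jensen's inequality, the conditional contribution is at least $D(\delta)$. For different blocks, the contribution is at least $k(1)-2k(1)+k(1)=0$. Therefore

$$\|\mu_{\rm A}\|^2\ge\frac{D(\delta)}{2\delta m}.$$

In (B), different blocks contribute zero. In a shared block, $u=2|T\cap T'|/\ell$ is nonnegative with mean $1/2$. Therefore

$$\|\mu_{\rm B}\|^2=\frac2NE\big[k(1-u)-k(1+u)\big]\ge\frac2m\big(k(\tfrac12)-k(1)\big).$$

Let $D^*$ be the maximum in (1). In (A), choose $\delta$ with $D(\delta)/\delta\ge\frac34D^*$. Since $1-k(1)=D(\frac12)+2(k(\frac12)-k(1))$ and $D(\frac12)\le D^*/2$,

$$\omega(m)\le\frac{3D^*}{2m}+\frac2m\big(k(\tfrac12)-k(1)\big)\le4\|\mu_{\rm A}\|^2+\|\mu_{\rm B}\|^2.$$

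One of the two constructions thus has $\gamma^2\ge\omega(m)/20$.

For the last claim, note that $|f-g|\ge\gamma$ whenever $\operatorname{sign}(g+b)\ne Y$. When $q=m$, this has probability at least $1/16$. □

We say that a law has *margin* $\gamma$ if $Y(f(X)+b)\ge\gamma$ almost surely, for some $b$ and some $f$ with $\|f\|_K\le1$.

**Corollary 1.** *Let $0<\varepsilon\le1/16$, and consider laws with $\|X\|=1$ and margin $\gamma$.*

*(a) If $\gamma^2\ge4c_2\omega(m)$, some classifier depending on at most $m\lceil8\ln(1/\varepsilon)\rceil$ coordinates has error at most $\varepsilon$.*

*(b) For the Gaussian kernel and $\gamma\le c\min(1,1/\sigma)$, the worst-case number of coordinates needed for error $\varepsilon$ is $\Theta\big(\log(1/\varepsilon)/(\sigma^2\gamma^2)\big)$.*

**Proof.** By Theorem 3 and Markov's inequality, $\operatorname{sign}(E[f\mid X_S]+b)$ has error at most $1/4$. The same argument applies to every reweighting of the law, because reweighting preserves unit length and the margin. After $p$ rounds, AdaBoost [19] gives a weighted vote of $p$ such classifiers with error at most $e^{-p/8}$. This proves (a) and the upper bound in (b).

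For the lower bound, the first row of Table 1 provides $m\ge2$ of order $1/(\sigma^2\gamma^2)$ with $\omega(m)\ge20\gamma^2$. Theorem 4 then rules out every $q<m\log_4(1/(4\varepsilon))$. □

The selection in Corollary 1 uses the labels, and its classifier is a vote. We now return to a single SVM.

### 5.4. Sampled Selection

We use the notation of Algorithm 2, with $r=r_{B_0}$ and $h=h_{B_0}$. Since $\|x\|^2/(1+m)\le r(x)\le\|x\|^2$, we have $1\le h^2\le1+m$. It follows that $B\preceq B_0$ and

$$\operatorname{tr}A=mE[h^2X^TBX]\le2m,\qquad\Pi\le3m.$$

We take $c_0$ large enough that $\kappa:=\Pi/M\le1/4000$.

Fix $i$ and write $W_l=W_{i,l}$. The errors $\xi_l=x-z_l$ satisfy

$$\xi_0=x,\qquad\xi_l=Bx-A(W_l-I)\xi_{l-1}.\tag{9}$$

**Lemma 5.** *Each fixed $x$ fails with probability at most $1/m$.*

**Proof.** We may assume $x\ne0$, and we write $r=r(x)>0$. Since $2^{-L}\le1/m$, it suffices to show that $\|A_0z_L\|>\|x\|$ has probability at most $1/2$.

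We have $EW_l=I$. For fixed vectors $u$ and $\xi$, computing variances gives

$$E\big(u^T(W_l-I)\xi\big)^2\le\kappa\sum_j\frac{u_j^2\xi_j^2}{\pi_j},\qquad E\|A(W_l-I)\xi\|^2\le\kappa\|\xi\|^2.\tag{10}$$

The second bound uses $(A^2)_{jj}\le\pi_j$. Since $\|Bx\|^2\le r$, (9) yields $E\|\xi_l\|^2\le r+\kappa E\|\xi_{l-1}\|^2$. Also $\|\xi_0\|^2\le(1+m)r\le2^{L-1}r$. Hence $E\|\xi_{L-1}\|^2\le3r$.

Next, $\sqrt r\le\|B_0^{1/2}Ax\|+(x^TBx)^{1/2}$, which implies

$$\|A_0Ax\|^2\le\|x\|^2-x^TBx-\|B_0^{1/2}Ax\|^2\le\|x\|^2-r/2.$$

Put $u=AA_0^2Ax$. As $z_L=Ax+A(W_L-I)\xi_{L-1}$,

$$\|A_0z_L\|^2\le\|x\|^2-\frac r2+2u^T(W_L-I)\xi_{L-1}+\|A(W_L-I)\xi_{L-1}\|^2.\tag{11}$$

To bound the entries of $u$, write

$$u=A_0x+(A-A_0)x+Av,\qquad v=-A_0^2Bx-(I+A_0)B_0x,$$

so that $\|v\|\le3\sqrt r$. Cauchy–Schwarz gives three estimates:

- $(A_0x)_j^2\le m(\Sigma_0)_{jj}\,r$, because $A_0B_0^{-1}A_0\preceq m\Sigma_0$.
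- $((A-A_0)x)_j^2\le A_{jj}\,r$, because $A-A_0=B_0-B$ is positive semidefinite and is dominated by both $A$ and $B_0$.
- $(Av)_j^2\le9A_{jj}\,r$.

Therefore $u_j^2\le17\pi_jr$. By (10), the last two terms of (11) have total expected absolute value at most $(2\sqrt{51\kappa}+3\kappa)\,r\le r/4$. Markov's inequality completes the proof. □

**Theorem 5.** *Assume [S1]. Algorithm 2 selects $O(m\log^3m)$ coordinates. With probability at least $0.9$, for every kernel satisfying [K1] and every $w\in\mathcal H$,*

$$E\langle w,\phi(X)-\hat\phi(X)\rangle^2\le c_3\,\omega(m)\log m\;\|w\|^2 .$$

**Proof.** Apply Theorem 2 to $\sqrt{\Pi/\pi_j}\,A^{1/2}e_j$, whose squared length is at most $3m$. For large $c_0$, with probability at least $0.95$, all the matrices $\Delta_{i,l}=A^{1/2}(W_{i,l}-I)A^{1/2}$ have norm at most $1/2$. By Lemma 5, Fubini's theorem and Markov's inequality, with probability at least $0.95$,

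$$E\big[(1+\|X\|^2)\mathbf 1_{\{X\text{ fails}\}}\big]\le40/m.\tag{12}$$

Neither event involves the kernel. Fix a draw for which both hold.

*Points that fail.* For such a point, $\|\phi(x)-\hat\phi(x)\|^2=1-k(\|x\|^2)$ by (4). By (3) and (12), these points contribute at most $40\,\omega(m)\|w\|^2$.

*From $X$ to $A_0X$.* Since $\|B_0^{1/2}X\|_*^2\le1/m$, Lemmas 1 and 3 give

$$\|\phi^\circ(X)-\Phi^\circ(A_0X,\|X\|)\|_*^2\le\frac1m\int_{t\le m}t\,d\nu\le(3+7L)\,\omega(m).$$

For the last inequality, use $t\le3(1-e^{-t})$ on $[0,2]$. Cover $(2,m]$ by at most $L$ intervals $(1/(2\delta),1/\delta]$, with $\delta\in\{1/m,2/m,4/m,\dots\}$ and $\delta\le1/2$. The integral of $t$ over each interval is at most $7D(\delta)/\delta$.

*From $A_0X$ to $\hat X$.* Fix $i$, and write $\xi_l=R_lx$ in (9). We have $\Sigma_{B_0}=AB^{-1}/m$. Induction gives $R_l\Sigma_{B_0}^{1/2}=A^{1/2}H_l$, where

$$H_0=(mB)^{-1/2},\qquad H_l=(B/m)^{1/2}-\Delta_{i,l}H_{l-1}.$$

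Here $\|H_0\|^2\le m+2$ and $\|H_l\|\le m^{-1/2}+\|H_{l-1}\|/2$. Therefore

$$\|h(X)R_LX\|_*\le\|H_L\|\le3/\sqrt m.$$

Let $\zeta=\hat X-A_0X$ if $X$ does not fail, and let $\zeta=0$ otherwise. In the first case, $\zeta=-A_0R_LX$ for one of the $L$ values of $i$. Summing second moments over $i$ gives $\|h(X)\zeta\|_*\le3\sqrt{L/m}$.

By convexity, the point $A_0X+(1-s)\zeta$ has squared length at most $\|X\|^2-s\,r(X)$. Lemma 2 now gives

$$\|\Phi^\circ(A_0X+\zeta,\|X\|)-\Phi^\circ(A_0X,\|X\|)\|_*\le21\sqrt{L\,\omega(m)}.$$

Combining the three estimates with (6) proves the theorem. □

Let $\hat J$ be the objective (2) with $\hat\phi$ in place of $\phi$.

**Corollary 2.** *Let $\varepsilon,\lambda\in(0,1]$, and choose $m$ with $c_3\omega(m)\log m\le2\varepsilon^2\lambda$. On the event of Theorem 5, for every joint law of the labels with $X$ and every $(w,b)$,*

$$\hat J\big((1+\varepsilon)(w,b)\big)\le(1+\varepsilon)^3J(w,b),\qquad J\big((1+\varepsilon)(w,b)\big)\le(1+\varepsilon)^3\hat J(w,b).$$

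*Moreover, let $(\hat w,\hat b)$ minimize the empirical version of $\hat J$ on $n_0=\lceil1/(\lambda\varepsilon^2)\rceil$ independent labelled rows, subject to $\|w\|\le R:=\sqrt{2/\lambda}$ and $|b|\le1+R$. Then*

$$E\hat J(\hat w,\hat b)\le\min J+15\varepsilon.$$

**Proof.** For $a\ge0$ we have $(a-\varepsilon)_+\le a^2/(4\varepsilon)$. Hence, for real $u$ and $\hat u$,

$$\big(1-(1+\varepsilon)\hat u\big)_+\le(1+\varepsilon)(1-u)_++\frac{(1+\varepsilon)^2}{4\varepsilon}(u-\hat u)^2.$$

Apply this with $u=Y(\langle w,\phi(X)\rangle+b)$ and $\hat u=Y(\langle w,\hat\phi(X)\rangle+b)$, using $E(u-\hat u)^2\le2\varepsilon^2\lambda\|w\|^2$. This gives the first inequality, and the second is symmetric.

The constraint set contains a minimizer of $\hat J$, because $\hat J(0,0)=1$ and clipping $b$ does not increase the loss. The standard symmetrization and contraction bounds [20] give

$$E\hat J(\hat w,\hat b)\le\min\hat J+\frac{2(2R+1)}{\sqrt{n_0}}\le\min\hat J+8\varepsilon.$$

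Finally, $\min\hat J\le(1+\varepsilon)^3\min J\le\min J+7\varepsilon$. □

**Remark 1.** *For the Gaussian kernel, Corollary 2 uses $O(a\log^4a)$ columns, where $a=2+1/(\sigma^2\lambda\varepsilon^2)$. For fixed $\sigma$, $\lambda$ and $\varepsilon$, the final SVM is trained on a table whose size depends on neither dimension of the original table.*

## 6. Concluding Remarks

Under [S1] and [K1], the worst-case error of keeping $m$ columns and the row length has order $\omega(m)$. The rate is $O(1/m)$ exactly when the second difference $D(\delta)$ is $O(\delta)$ near zero. Rougher kernels, such as the Laplace kernel, require polynomially more features. Support vectors may be a useful guide on particular data, but by Theorem 4 no use of the labels improves the worst-case order of the squared error.

Three questions remain. The first is whether the logarithmic factors in Theorem 5 can be removed. The second concerns estimation. Both algorithms use unlabelled moments of the whole distribution or data set, and we have not shown that a small pilot sample suffices to compute them. The third is what can be achieved by applying the original kernel directly to rescaled columns, since our reduced kernel uses reconstructed inner products and the true lengths.
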